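# Sharp limits for regularized principal components of heritability

Claude

*Autonomous unpublished manuscript*

**Abstract** The principal component of heritability (PCH) is the most heritable linear combination of $d$ phenotypes. Fang, Feng and Yuan (2014) showed that, with $n$ families, their regularized estimate is consistent if the PCH has $s=o(\sqrt{n/\log d})$ nonzero entries. For bounded family sizes, sub-Gaussian effects and suitably scaled phenotypes, we show that the same estimate is consistent when $s\log(ed/s)=o(n)$, and that no method is uniformly consistent otherwise. For Gaussian effects, with $s=o(d)$ and $s\log(d/s)=O(n)$, we then determine the minimax loss of heritability in probability, including its leading constant. It is attained by an exhaustive-search estimate that adapts to $s$ and needs no eigengap or bound on condition numbers. The minimax error in estimating the maximal heritability is asymptotically half of the worst-case loss.

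**Keywords** Family study · Generalized eigenvalue problem · High dimensional data · Minimax constant · Sparsity

## 1 Introduction

Family studies often record far more phenotypes than there are families. A natural summary is the combination of phenotypes with the largest heritability (Ott and Rabinowitz 1999). Some of that heritability is lost when the combination has to be learned from data, and our aim is to determine how much.

Consider $d$ dimensional observations

$$Y_{ij}=\mu+A_i+E_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1}$$

The mean $\mu$ is unknown. The family effects $A_i$ and subject effects $E_{ij}$ are two independent i.i.d. collections with mean zero and covariances $\Sigma_A\succeq0$ and $\Sigma_E\succ0$. Write $\Sigma_T=\Sigma_A+\Sigma_E$, $N=\sum m_i$, and

$$h(\beta)=\frac{\beta^{\mathsf T}\Sigma_A\beta}{\beta^{\mathsf T}\Sigma_T\beta},\qquad h_{\max}=\max_{\|\beta\|=1}h(\beta).$$

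A maximizer $\beta_0$ is a PCH. We call a vector $s$-sparse if it has at most $s$ nonzero entries. Throughout, $n\to\infty$ and, for a fixed $M$,

$$\max_i m_i\le M,\qquad N\ge(1+1/M)n. \tag{2}$$

Fang et al. (2014) added a squared $\ell_1$ penalty to the denominator of the sample version of $h$. Their Theorem 1 states that both the attained and the estimated heritability converge to $h_{\max}$ if $\beta_0$ is $s$-sparse and the tuning parameter satisfies $\sqrt{\log d/n}\ll\lambda\ll1/s$. This requires $s=o(\sqrt{n/\log d})$.

Related work falls into two groups. The first gives rates up to constants, for sparse principal components (Berthet and Rigollet 2013; Vu and Lei 2013), canonical correlations (Gao et al. 2017) and generalized eigenvectors (Tan et al. 2018). The last of these is closest to our problem. It obtains the rate $\sqrt{s\log d/n}$ for the eigenvector, given an eigengap, conditions on the spectrum and a good initial value. The order $\sqrt{s\log(ed/s)/n}$ for exhaustive search is familiar from this literature, and we do not claim it as new.

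The second group studies thresholds for a single spike in white noise (Banks et al. 2018; Perry et al. 2018). In particular, Niles-Weed and Zadik (2020) found the sharp recovery threshold under additive Gaussian noise for all $s=o(d)$. These results do not give the heritability attainable when $\Sigma_A$ and $\Sigma_E$ are arbitrary and unknown. In that case $\beta_0$ need not even be unique.

We first extend the theorem of Fang et al. (2014), for their own estimate and sub-Gaussian effects, to the optimal range $s\log(ed/s)=o(n)$. Our main result then goes beyond rates. For Gaussian effects, $s=o(d)$ and $s\log(d/s)=O(n)$, we find the minimax value of $h_{\max}-h(\widehat\beta)$ up to a factor $1+o(1)$, at every value of $h_{\max}$. This covers unequal family sizes, and also the regime $s\log(d/s)\asymp n$, in which consistency is impossible. To our knowledge, this exact loss has not been determined before.

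Section 2 gives the estimates and their properties, Sect. 3 works out two designs, and Sect. 4 discusses limitations. Proofs are in the Appendix.

## 2 Regularized PCH

With $\overline Y_{i\cdot}$ and $\overline Y_{\cdot\cdot}$ the family and overall means, let

$$\widehat\Sigma_T=\frac{\sum_{i,j}(Y_{ij}-\overline Y_{\cdot\cdot})(Y_{ij}-\overline Y_{\cdot\cdot})^{\mathsf T}}{N-1},\qquad
\widehat\Sigma_E=\frac{\sum_{i,j}(Y_{ij}-\overline Y_{i\cdot})(Y_{ij}-\overline Y_{i\cdot})^{\mathsf T}}{N-n},$$

and $\widehat\Sigma_A=\widehat\Sigma_T-\widehat\Sigma_E$. The estimate $\widehat\beta(\lambda)$ of Fang et al. (2014) maximizes

$$h_{n,\lambda}(\beta)=\frac{\beta^{\mathsf T}\widehat\Sigma_A\beta}{\beta^{\mathsf T}\widehat\Sigma_T\beta+\lambda\|\beta\|_{\ell_1}^2}$$

over unit vectors. Denote the maximum by $\widehat h_\lambda$.

Our second estimate maximizes a lower confidence bound instead. Let $J$ be the $N\times N$ matrix whose entries indicate membership of the same family, and put $\nu=N-1$. Choose an $N\times\nu$ matrix $H$ with orthonormal columns orthogonal to the constant vector, such that

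$$H^{\mathsf T}JH=\operatorname{diag}(\kappa_1,\dots,\kappa_\nu),\qquad \kappa_1\ge\dots\ge\kappa_\nu.$$

Let $X_1,\dots,X_\nu$ be the rows of $H^{\mathsf T}\mathbf Y$, where $\mathbf Y$ is the $N\times d$ data matrix. For Gaussian effects the $X_i$ are independent, and

$$\beta^{\mathsf T}X_i\sim N\big(0,\ \beta^{\mathsf T}\Sigma_T\beta\; v_i(h(\beta))\big),\qquad v_i(p)=1+(\kappa_i-1)p.$$

For $p,q\in[0,1)$, define

$$r(q,p)=\frac1\nu\sum_i\frac{v_i(q)}{v_i(p)},\qquad a_i(q,p)=\frac{v_i(q)}{r(q,p)v_i(p)},\qquad D(q,p)=-\frac12\sum_i\log a_i(q,p).$$

Thus $D(q,p)$ is the Kullback–Leibler divergence between the contrasts of a single trait with heritability $q$ and those of a trait with heritability $p$, minimized over the scale. It depends only on the family sizes. The loss of heritability will be described by

$$\rho(q,t)=\max\{x\in[0,q]:D(q,q-x)\le t\},\qquad \rho^*(t)=\sup_{0\le q<1}\rho(q,t). \tag{3}$$

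Given $p\in[0,1)$ and $t>0$, let $q>p$ solve $D(q,p)=t$. The solution exists and is unique by Lemma 1 in the Appendix. Put

$$Q_{p,t}(\beta)=\sum_i\Big(1-\frac1{a_i(q,p)}\Big)\frac{(\beta^{\mathsf T}X_i)^2}{v_i(p)},\qquad
\underline h_t(\beta)=\inf\{p\in[0,1):Q_{p,t}(\beta)<0\},$$

with $\inf\emptyset=1$. Write $t_k=k\log(d/k)$ and $t_k^+=t_k+k\sqrt{\log(d/k)}$. For a search limit $\bar s$, define

$$\check h=\max\{\underline h_{t_k^+}(\beta):1\le k\le\bar s,\ \beta\text{ a $k$-sparse unit vector}\}, \tag{4}$$

and let $\check\beta$ attain the maximum. A maximizer exists because $\underline h_t$ is upper semicontinuous.

The test based on the sign of $Q_{p,t}$ has the classical form of a most powerful invariant test for a variance ratio (Spjøtvoll 1967). Optimizing a confidence bound whose level depends on model size is the idea of structural risk minimization (Vapnik 1998).

### 2.1 Theoretical properties

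**Theorem 1** *Assume (2). Suppose that, for a fixed $K$ and all $\beta$,*

$$\mathbb Ee^{\beta^{\mathsf T}A_1}\le e^{K\beta^{\mathsf T}\Sigma_A\beta},\qquad \mathbb Ee^{\beta^{\mathsf T}E_{11}}\le e^{K\beta^{\mathsf T}\Sigma_E\beta}.$$

*Suppose also that $\max_j(\Sigma_T)_{jj}\le K$, and that some $s$-sparse PCH has $\beta_0^{\mathsf T}\Sigma_T\beta_0\ge1/K$. If $n^{-1}\log(e+d\lambda)\ll\lambda\ll1/s$, then*

$$|h(\widehat\beta(\lambda))-h_{\max}|+|\widehat h_\lambda-h_{\max}|=O_p\bigg(\lambda s+\sqrt{\frac{\log(e+d\lambda)}{n\lambda}}\bigg),$$

*uniformly over such models. In particular, if $\alpha_n=s\log(ed/s)/n\to0$, the choice $\lambda=\alpha_n^{1/3}/s$ makes both errors $O_p(\alpha_n^{1/3})$.*

This range of $(s,\lambda)$ contains that of Fang et al. (2014). They leave their distributional conditions implicit and assume that the average family size converges. We use the explicit conditions above instead.

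Let $\mathcal P(s)$ be the class of all Gaussian models (1) that have an $s$-sparse PCH. Let $\mathcal W(s)$ be the subclass in which the eigenvalues of $\Sigma_T$ lie in $[1/(2M),2M]$. The next two theorems are our main result.

**Theorem 2** *Assume (2), $\bar s=o(d)$ and $t_{\bar s}=O(n)$. Fix $\epsilon>0$. With probability tending to one, uniformly over $s\le\bar s$ and over $\mathcal P(s)$,*

$$h_{\max}-h(\check\beta)\le(1+\epsilon)\rho(h_{\max},t_s)$$

*and*

$$0\le h_{\max}-\check h\le(1+\epsilon)\rho(h_{\max},t_s).$$

*On the same event, $|\check h+\rho^*(t_s)/2-h_{\max}|\le(1/2+\epsilon)\rho^*(t_s)$.*

**Theorem 3** *Assume (2), $s=o(d)$ and $t_s=O(n)$. Fix $\epsilon\in(0,1/2)$. For every sequence $q=q_n\in[0,1)$,*

$$\inf_{\widetilde\beta}\ \sup_{\mathcal W(s):\,h_{\max}=q}P\big\{h_{\max}-h(\widetilde\beta)\ge(1-\epsilon)\rho(q,t_s)\big\}\to1.$$

*Moreover,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde h}\ \sup_{\mathcal W(s)}P\big\{|\widetilde h-h_{\max}|\ge(1/2-\epsilon)\rho^*(t_s)\big\}\ge\frac12.$$

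*The infima are over all estimates.*

Hence $\rho(h_{\max},t_s)$ is the exact minimax loss of heritability, and $\rho^*(t_s)/2$ is the exact minimax error in estimating $h_{\max}$. The first lower bound applies even to procedures that know $s$ and $h_{\max}$, whereas $\check\beta$ uses neither. The same construction shows that the sparsity range in Theorem 1 cannot be enlarged.

**Corollary 1** *Assume (2) and $1\le s\le d$. An estimate with $h(\widetilde\beta)-h_{\max}\to_p0$ uniformly over $\mathcal W(s)$ exists if and only if $s\log(ed/s)=o(n)$. The same condition is necessary and sufficient for uniformly consistent estimation of $h_{\max}$.*

### 2.2 Computation

Our results, like the theorem of Fang et al. (2014), concern global maximizers of nonconvex criteria. We do not claim a polynomial-time algorithm.

The estimate (4) simplifies when $m_i\equiv m$. Let $F(\beta)$ be the one-way analysis of variance ratio for the trait $\beta^{\mathsf T}Y$, and let $\theta(p)=\{1+(m-1)p\}/(1-p)$. Then $D(q,p)$ depends only on $\theta(q)/\theta(p)$. Let $\Theta_t>1$ be the value of this ratio at which $D=t$. Since $\sum(a_i-1)=0$, we have $Q_{p,t}(\beta)\ge0$ exactly when $F(\beta)\ge\Theta_t\theta(p)$. One may therefore obtain $\check\beta$ by maximizing $F(\beta)/\Theta_{t_k^+}$, which is a generalized eigenvalue problem on each subset of $k$ phenotypes.

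### 2.3 Tuning

The only input to (4) is $\bar s$, and overstating it does not affect the leading constant. The recentred estimate $\check h+\rho^*(t_s)/2$ does require $s$.

By Lemma 1(e), $\rho^*(t)\asymp\sqrt{t/n}$ for $t=O(n)$. Theorem 2 thus gives a square-root rate where Theorem 1 gives a cube-root rate. For $\widehat h_\lambda$, no deterministic choice of $\lambda$ removes this difference.

**Proposition 1** *Assume (2), $d\ge n$ and $\alpha_n\to0$. There is $c>0$ such that, for every deterministic sequence $\lambda>0$ and all large $n$,*

$$\sup_{\mathcal W(s)}P\{|\widehat h_\lambda-h_{\max}|\ge c\alpha_n^{1/3}\}\ge1/2.$$

## 3 Examples

### 3.1 Sibling pairs

Let $m_i\equiv2$, $s=o(d)$ and $t_s/n\to\alpha\in(0,\infty)$. Here $D(q,p)$ depends only on $z=(q-p)/(1-pq)$. The $a_i$ take two values, which tend to $1\pm z$, so $D/n\to-\frac12\log(1-z^2)$. With $z_\alpha=\sqrt{1-e^{-2\alpha}}$, the largest heritability that can be guaranteed is therefore asymptotically

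$$\max\Big\{0,\ \frac{h_{\max}-z_\alpha}{1-z_\alpha h_{\max}}\Big\}.$$

The loss is largest at $h_{\max}=z_\alpha$. The worst-case loss thus tends to $z_\alpha$, and the minimax error for $h_{\max}$ tends to $z_\alpha/2$.

For example, take $h_{\max}=0.55$, the value used in the simulations of Fang et al. (2014). The limiting guarantee is about $0.29$ at $\alpha=0.05$, and it is zero for $\alpha\ge0.181$.

### 3.2 Families of equal size

Let $m_i\equiv m$, $s=o(d)$ and $t_s=o(n)$, and fix $q\in(0,1)$. As $p\to q$ and $n\to\infty$, Lemma 1(a) gives

$$D(q,p)\sim\frac14\sum_i(a_i-1)^2\sim\frac{nm(m-1)(q-p)^2}{4(1-q)^2\{1+(m-1)q\}^2}.$$

The minimax loss at $h_{\max}=q$ is therefore

$$\rho(q,t_s)\sim2(1-q)\{1+(m-1)q\}\sqrt{\frac{s\log(d/s)}{nm(m-1)}}.$$

## 4 Discussion

In the setting of Theorems 2 and 3, the cost of selecting phenotypes is found by equating a univariate divergence with $s\log(d/s)$. Allowing ill-conditioned $\Sigma_T$ does not increase the minimax cost, since the upper bound holds on $\mathcal P(s)$ and the lower bound on $\mathcal W(s)$.

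The exact constants rely on normality, bounded family sizes and $s=o(d)$. They are worst-case statements, and particular models can be easier. We have not studied data-driven choices of $\lambda$, to which Proposition 1 does not apply.

## 5 Appendix

Positive constants $c,C$ may change from line to line. They depend only on $M$ and, where these are in force, on $K$ and the constant $B$ below. For independent standard normal $\xi_i$ and real $c_i$, we use Bernstein's inequality (Vershynin 2018, Sect. 2.8) in the form

$$P\Big\{\Big|\sum c_i(\xi_i^2-1)\Big|>C\Big(\sqrt{y\textstyle\sum c_i^2}+y\max|c_i|\Big)\Big\}\le2e^{-y}. \tag{5}$$

### 5.1 Proof of Theorem 1

Take $\mu=0$ without loss of generality. Put $\delta_n^2=\log(e+d\lambda)/(n\lambda)$, $\|\beta\|_T^2=\beta^{\mathsf T}\Sigma_T\beta$ and

$$\mathcal T=\{\beta:\|\beta\|_T^2+\lambda\|\beta\|_{\ell_1}^2\le1\}.$$

We use the matrix deviation inequality of Liaw et al. (2017). After whitening on the range of $\Gamma$, it reads as follows. If $Z_1,\dots,Z_l$ are i.i.d. and centered, with covariance $\Gamma$ and $\mathbb Ee^{\beta^{\mathsf T}Z_1}\le e^{K\beta^{\mathsf T}\Gamma\beta}$ for all $\beta$, then for $G\sim N(0,\Gamma)$,

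$$\mathbb E\sup_{\mathcal T}\Big|\Big\{\sum_{i\le l}(\beta^{\mathsf T}Z_i)^2\Big\}^{1/2}-(l\beta^{\mathsf T}\Gamma\beta)^{1/2}\Big|\le C\,\mathbb E\sup_{\mathcal T}|\beta^{\mathsf T}G|. \tag{6}$$

Suppose $\Gamma\preceq M\Sigma_T$. We bound the right side by Maurey's sampling argument, as in Bellec (2019). Each $\beta\in\mathcal T$ is the mean of a random vector with values in $\{0,\pm\lambda^{-1/2}e_1,\dots,\pm\lambda^{-1/2}e_d\}$, where the $e_j$ are the coordinate vectors. The average $z$ of $k=\lceil1/\lambda\rceil$ independent copies satisfies $\mathbb E\|z\|_T^2\le1+K$. It lies in a fixed set $\mathcal Z$ of size at most $\binom{2d+k}{k}\le(e+2ed/k)^k$. Hence

$$\mathbb E\sup_{\mathcal T}|\beta^{\mathsf T}G|\le\sqrt{1+K}\ \mathbb E\max_{z\in\mathcal Z\setminus\{0\}}\frac{|z^{\mathsf T}G|}{\|z\|_T}\le C\sqrt{k\log(e+2ed/k)}\le C\sqrt n\,\delta_n.$$

Since $\delta_n\to0$ and $|x^2-y^2|\le|x-y|^2+2|y||x-y|$, inequality (6) gives, for $l\le n$,

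$$\sup_{\mathcal T}\Big|\sum_{i\le l}(\beta^{\mathsf T}Z_i)^2-l\beta^{\mathsf T}\Gamma\beta\Big|=O_p(n\delta_n). \tag{7}$$

Now

$$(N-1)\widehat\Sigma_T=\sum_{i,j}Y_{ij}Y_{ij}^{\mathsf T}-N\overline Y_{\cdot\cdot}\overline Y_{\cdot\cdot}^{\mathsf T},\qquad
(N-n)\widehat\Sigma_E=\sum_{i,j}Y_{ij}Y_{ij}^{\mathsf T}-\sum_im_i\overline Y_{i\cdot}\overline Y_{i\cdot}^{\mathsf T}.$$

Apply (7) to $\{Y_{ij}:m_i\ge j\}$ for each $j\le M$, to $\{\sqrt m\,\overline Y_{i\cdot}:m_i=m\}$ for each $m\le M$, and to the single vector $\sqrt N\,\overline Y_{\cdot\cdot}$. Each collection satisfies the hypotheses above. Also,

$$\mathbb E\widehat\Sigma_E=\Sigma_E,\qquad \mathbb E\widehat\Sigma_T=\Sigma_T-\frac{\sum m_i^2/N-1}{N-1}\Sigma_A.$$

By (2), the quadratic forms of $\widehat\Sigma_T-\Sigma_T$ and $\widehat\Sigma_A-\Sigma_A$ are therefore $O_p(\delta_n)$ uniformly on $\mathcal T$.

Let $h_{0,\lambda}(\beta)=\beta^{\mathsf T}\Sigma_A\beta/(\|\beta\|_T^2+\lambda\|\beta\|_{\ell_1}^2)$. Scaling $\beta$ so that this denominator is one shows that

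$$\sup_{\beta\ne0}|h_{n,\lambda}(\beta)-h_{0,\lambda}(\beta)|=O_p(\delta_n). \tag{8}$$

We have $h_{0,\lambda}\le h$ everywhere, and $h_{0,\lambda}(\beta_0)\ge h_{\max}-K\lambda s$ because $\|\beta_0\|_{\ell_1}^2\le s$. Thus

$$h_{\max}-K\lambda s-O_p(\delta_n)\le\widehat h_\lambda\le h(\widehat\beta(\lambda))+O_p(\delta_n)\le h_{\max}+O_p(\delta_n).$$

This proves the bound. For $\lambda=\alpha_n^{1/3}/s$ we have $\delta_n^2\le2\alpha_n^{2/3}$, which gives the last assertion. ∎

### 5.2 Properties of the divergence

**Lemma 1** *Let $p,q\in[0,1)$. Write $r,a_i,D$ for their values at $(q,p)$. Put $V=\sum(a_i-1)^2$ and $x_i=(\kappa_i-1)/v_i(p)$, with average $\bar x$. Fix $B>0$.*

*(a) $a_i=1+\tau(x_i-\bar x)$, where $\tau=(q-p)/r$ is strictly increasing in $q$. The sequence $x_i$ is monotone.*

*(b) $a_i\le C$, $V\le CD$ and $\max(a_i-1)^2\le CV/\nu$. If $p\le q$, then $1/(2M)\le r\le M$.*

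*(c) If $D\le Bn$, then $a_i\ge c$ and $D\le CV$.*

*(d) On $p<q$, $D$ is strictly decreasing in $p$ and strictly increasing in $q$, and $D\to\infty$ as $q\to1$. For $0<t\le t'\le Bn$,*

$$\rho(q,t)\le\rho(q,t')\le(t'/t)^C\rho(q,t). \tag{9}$$

*(e) $D\ge cn(q-p)^2$ for $p\le q$, and $D(q,0)\le Cnq^2$ for $q\le1/2$.*

*Proof* Part (a) follows from $v_i(q)/v_i(p)=1+(q-p)x_i$, from $\partial\tau/\partial q=r^{-2}$, and from the fact that $x_i$ increases with $\kappa_i$. In particular,

$$\sum(a_i-1)=0,\qquad 2D=\sum(a_i-1-\log a_i). \tag{10}$$

The nonzero eigenvalues of $J$ are the $m_i$, and its kernel is orthogonal to the constant vector. By interlacing, $\kappa_i\in[1,M]$ for $i<n$, while $\kappa_i=0$ for $i\ge n$. By (2), each of these two blocks has at least $\nu/(2M)$ indices.

On the first block, $v_i(q)/v_i(p)$ lies in $[1/M,M]$, and in $[1,M]$ if $p\le q$. On the second it equals $(1-q)/(1-p)$. This gives the bounds on $r$. It also shows that the $a_i$ within a block differ by a factor of at most $M^2$. Their overall average is one, so $a_i\le C$, and then (10) gives $V\le CD$.

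Next, $x_i\in[0,M]$ on the first block and $x_i=-1/(1-p)$ on the second. Hence

$$\max|x_i-\bar x|\le\frac{C}{1-p},\qquad\sum(x_i-\bar x)^2\ge\frac{c\nu}{(1-p)^2}.$$

This completes (b) and proves the first part of (e). If $p=0$ and $q\le1/2$, then $|a_i-1|\le Cq$ and $a_i\ge1/(2M)$. So (10) gives the second part of (e).

For (c), sum (10) over the block that contains $i$. This gives $2D\ge c\nu\{-\log(M^2a_i)-1\}$, so $a_i\ge c$. Then (10) gives $D\le CV$.

For (d), note that for fixed $p$, $D$ is strictly convex in $\tau$ with its minimum at zero. Also $a_\nu\to0$ as $q\to1$. Differentiation in $p$ gives

$$\frac{\partial D}{\partial p}=-\frac12\sum(a_i-1)x_i=-\frac{rV}{2(q-p)}.$$

By (b) and (c), $\phi(x)=D(q,q-x)$ therefore satisfies $x\phi'(x)\ge c\phi(x)$ as long as $\phi(x)\le Bn$. If $\rho(q,t)=q$, then (9) is immediate. Otherwise $\phi(\rho(q,t))=t$ and $\phi(\rho(q,t'))\le t'$, and integrating $\phi'/\phi\ge c/x$ between these points gives (9). ∎

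### 5.3 Proof of Theorem 2

Choose $B$ such that $2t_k^+\le Bn$ for all $k\le\bar s$ and all large $n$. For given $p$ and $t\le Bn$, let $a_i$ be the values used in $Q_{p,t}$, and put $w_i=1-1/a_i$. By Lemma 1(b) and (c),

$$\sum w_i^2\le Ct,\qquad\max|w_i|\le C\sqrt{t/\nu}\le C. \tag{11}$$

The next two lemmas hold uniformly over Gaussian models.

**Lemma 2** *Let $p=p_n\in[0,1)$ be deterministic. With probability tending to one, $\underline h_{t_k^+}(\beta)\le p$ for all $k\le\bar s$ and all nonzero $k$-sparse $\beta$ with $h(\beta)\le p$.*

*Proof* Fix a set $S$ of $k$ coordinates. Write $L=\log(d/k)$, $t=t_k^+\le2kL$ and $Q=Q_{p,t}$. Give $\mathbb R^S$ the Euclidean norm

$$|\beta|^2=\nu^{-1}\sum_i\mathbb E(\beta^{\mathsf T}X_i)^2/v_i(p).$$

For $|\beta|=1$ we can write $Q(\beta)=\sum w_ib_i\xi_i^2$, where the $\xi_i$ are independent standard normal and $b_i=a_i(h(\beta),p)\le C$.

Let $\mathcal C=\{\beta\in\mathbb R^S:|\beta|=1,\ h(\beta)\le p\}$. For $\beta\in\mathcal C$, Lemma 1(a) shows that $w_i(b_i-1)\le0$ for every $i$. Therefore

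$$\mathbb Ee^{Q(\beta)/2}\le\prod(1-w_i)^{-1/2}=\prod a_i^{1/2}=e^{-t}. \tag{12}$$

Consider the centered quadratic form $R=Q-\mathbb EQ$. Its supremum in absolute value over the unit sphere is at most twice its maximum over a $1/4$-net, which can be chosen with at most $9^k$ points. By (11), and (5) with $y=2t$,

$$\sup_{|\beta|=1}|R(\beta)|\le C_1t \tag{13}$$

except with probability $2\cdot9^ke^{-2t}$.

Cover the sphere by at most $(3L)^k$ closed balls of radius $1/L$. In each ball that meets $\mathcal C$, choose a point of the intersection at which $\mathbb EQ$ is largest. These points are deterministic. If $\beta\in\mathcal C$ lies in the ball with chosen point $\beta'$, then on the event (13),

$$Q(\beta)-Q(\beta')\le R(\beta)-R(\beta')\le C_1t\,|\beta-\beta'|\,|\beta+\beta'|\le8C_1k.$$

By (12) and Markov's inequality,

$$P\Big\{\max_{\mathcal C}Q\ge0\Big\}\le(3L)^ke^{4C_1k-t}+2\cdot9^ke^{-2t}.$$

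There are at most $e^{k(L+1)}$ sets $S$ of size $k$, so together they contribute at most $(CLe^{-\sqrt L})^k$. Since $L\ge\log(d/\bar s)\to\infty$, the sum over $k\le\bar s$ tends to zero. Finally, $Q_{p,t}(\beta)<0$ implies $\underline h_t(\beta)\le p$. ∎

**Lemma 3** *Fix $\eta\in(0,1)$. Let $\beta\ne0$ be deterministic, $q_0=h(\beta)$, $t\to\infty$ and $t\le Bn$. With probability tending to one, $\underline h_t(\beta)\ge q_0-\rho(q_0,(1+\eta)t)$.*

*Proof* It suffices to show that $Q_{p,t}(\beta)\ge0$ simultaneously for all $p<q_0$ with $D(q_0,p)\ge(1+\eta)t$. For such $p$, $Q_{p,t}(\beta)$ is a positive multiple of $\sum w_ib_i\xi_i^2$. Here $b_i=a_i(q_0,p)$, and the standardized variables $\xi_i$ do not depend on $p$.

By Lemma 1(a) and (d), $b_i-1=(1+\gamma)(a_i-1)$ for some $\gamma>0$. Equivalently, $b_i=a_i(1+\gamma w_i)$. Since $\sum a_iw_i=0$,

$$\sum a_iw_i^2=-\sum w_i=\sum(1/a_i-1)\ge-\sum\log a_i=2t.$$

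By (11), this sum is also at most $Ct$. If $\gamma$ is below a small constant, then $|\gamma w_i|\le1/2$ and

$$2\eta t\le2\{D(q_0,p)-t\}=-\sum\log(1+\gamma w_i)\le-\gamma\sum w_i+\gamma^2\sum w_i^2\le C\gamma t.$$

So in all cases $\gamma\ge c\eta$, and

$$\sum w_ib_i=\gamma\sum a_iw_i^2\ge c\eta t.$$

Both $w_i$ and $b_i$ are monotone in $i$, and $0<b_i\le C$. By (11), the sequence $w_ib_i$ has maximum modulus and total variation at most $C\sqrt{t/\nu}$. Summation by parts gives

$$\Big|\sum w_ib_i(\xi_i^2-1)\Big|\le C\sqrt{t/\nu}\ \max_{j\le\nu}\Big|\sum_{i\le j}(\xi_i^2-1)\Big|.$$

The right side does not depend on $p$. By Kolmogorov's inequality it is $O_p(\sqrt t)=o_p(t)$. ∎

To prove the theorem, first apply Lemma 2 with $p=h_{\max}$. This gives $\check h\le h_{\max}$ with probability tending to one.

Next let $p_1=h_{\max}-(1+\epsilon)\rho(h_{\max},t_s)$. If $p_1\le0$, the remaining bounds are trivial. Otherwise, since $t_s^+/t_s\to1$ uniformly in $s\le\bar s$, (9) provides $\eta>0$ such that, for large $n$,

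$$\rho(h_{\max},(1+\eta)t_s^+)<(1+\epsilon)\rho(h_{\max},t_s).$$

Lemma 3 applied to $\beta_0$ gives $\check h>p_1$ with probability tending to one. On the event of Lemma 2 with $p=p_1$, this forces $h(\check\beta)>p_1$. The last assertion follows from $\rho\le\rho^*$. ∎

### 5.4 Proof of Theorem 3

We first remove the overall mean. The data are equivalent to $(X,\overline Y_{\cdot\cdot})$, and the law of $(X,\overline Y_{\cdot\cdot}-\mu)$ does not depend on $\mu$. Give $\mu$ an independent $N(0,\omega^2I)$ prior. For fixed $n,d$ and covariances, the total variation distance between the laws of $(X,\overline Y_{\cdot\cdot})$ and $(X,\mu)$ tends to zero as $\omega\to\infty$. We use only finitely many covariance pairs for each $n$, so it suffices to consider randomized estimates based on $X$.

Let $0\le p<q<1$, with $r,a_i,V$ as in Lemma 1. Let $P_0$ be the model with $\Sigma_T=I$ and $\Sigma_A=pI$. Draw $u$ uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $P_u$ be the model with

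$$\Sigma_T=I+(r^{-1}-1)uu^{\mathsf T},\qquad\Sigma_A=p\Sigma_T+r^{-1}(q-p)uu^{\mathsf T}.$$

Under $P_0$ every unit vector is a PCH, and $h_{\max}=p$. Under $P_u$ the vector $u$ is a PCH, $h_{\max}=q$, and

$$h(\beta)\le p+C(q-p)(u^{\mathsf T}\beta)^2\qquad\text{for }\|\beta\|=1. \tag{14}$$

All these models belong to $\mathcal W(s)$ by Lemma 1(b). The vectors $Z_i=X_i/\sqrt{v_i(p)}$ are independent, with law $N(0,I)$ under $P_0$ and $N(0,I+(a_i-1)uu^{\mathsf T})$ under $P_u$. Let $\overline P$ be the mixture of the $P_u$.

**Lemma 4** *Fix $\eta\in(0,1)$. Put $L=\log(d/s)$ and suppose $D(q,p)\le(1-\eta)sL$. As $L\to\infty$, uniformly in all other quantities, the total variation distance between the laws of $X$ under $\overline P$ and $P_0$ tends to zero. Moreover, $\mathbb E(u^{\mathsf T}\widetilde\beta)^2\to0$ under the joint law of $u$ and the data, uniformly over unit-vector estimates $\widetilde\beta$.*

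*Proof* We use a second moment argument, truncated on all large subsets of the support. This device comes from Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014).

By Lemma 1(b), $V\le C_0sL$ and $|a_i-1|\le C_0$ for some $C_0\ge1$ depending only on $M$. Put $\zeta=1/(2C_0)$.

*Step 1: truncation.* Let $\Lambda_u=dP_u/dP_0$. For $U\subseteq\operatorname{supp}(u)$ with $|U|=k$, let $\Lambda_{u,U}$ be the likelihood ratio of the coordinates in $U$ alone. With $c_i=(k/s)(a_i-1)$, under $P_u$,

$$\log\Lambda_{u,U}=\frac12\sum\{c_i\xi_i^2-\log(1+c_i)\}.$$

Since $\sum c_i=0$ and $\log(1+c_i)\ge(k/s)\log a_i$, its mean is at most $(k/s)D(q,p)\le(1-\eta)kL$. By (5) with $y=s\sqrt L$, it exceeds its mean by more than $CsL^{3/4}$ with probability at most $2e^{-s\sqrt L}$. Define

$$G_u=\{\log\Lambda_{u,U}\le(1-\eta/2)|U|L\ \text{ for all }U\subseteq\operatorname{supp}(u)\text{ with }|U|>\zeta s\}.$$

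For large $L$, a union bound gives $P_u(G_u^c)\le2^{s+1}e^{-s\sqrt L}=o(1)$.

*Step 2: second moment.* Let $u'$ be an independent copy of $u$, let $U$ be the intersection of their supports, and put

$$\Psi=\mathbb E_0[\Lambda_u1_{G_u}\Lambda_{u'}1_{G_{u'}}].$$

We have $P(|U|=k)\le\binom ske^{-kL}$ and $\mathbb E|U|=se^{-L}$. We split $\mathbb E\Psi$ according to $k=|U|$.

*Case (i): $k>\zeta s$.* Under $P_0$, given the coordinates in $U$, the variables $\Lambda_u$ and $\Lambda_{u'}$ are independent with means $\Lambda_{u,U}$ and $\Lambda_{u',U}$. Keep only the constraint that $G_u$ places on $\Lambda_{u,U}$. Since $\mathbb E_0\Lambda_{u',U}=1$, we get $\Psi\le e^{(1-\eta/2)kL}$. This case contributes at most $2^se^{-\eta\zeta sL/2}=o(1)$.

For $k\le\zeta s$ we have $|(a_i-1)u^{\mathsf T}u'|\le1/2$, and Gaussian integration gives

$$\Psi\le\mathbb E_0\Lambda_u\Lambda_{u'}=\prod_i\{1-(a_i-1)^2(u^{\mathsf T}u')^2\}^{-1/2}\le\exp(C_0LR_k^2/s).$$

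Here $R_k=s\,u^{\mathsf T}u'$ is, given the supports, a sum of $k$ independent signs.

*Case (ii): $s/(4C_0L)<k\le\zeta s$.* Now $\Psi\le e^{kL/2}$ and $\binom sk\le(4eC_0L)^k$. This case contributes at most $\sum_{k\ge1}(4eC_0Le^{-L/2})^k=o(1)$.

*Case (iii): $k\le s/(4C_0L)$.* The even moments of $R_k$ are at most those of $N(0,k)$, so

$$\mathbb E\exp(C_0LR_k^2/s)\le(1-2C_0Lk/s)^{-1/2}\le1+2C_0Lk/s.$$

This case contributes at most $1+2C_0Le^{-L}$.

In Case (iii) we also have $|u^{\mathsf T}u'|\le1/(4C_0L)$. Altogether,

$$\mathbb E\Psi\le1+o(1),\qquad\mathbb E[(u^{\mathsf T}u')^2\Psi]=o(1). \tag{15}$$

*Step 3: conclusions.* Write $\operatorname{av}_u$ for the average over $u$. Under $P_0$, the variable $\operatorname{av}_u(\Lambda_u1_{G_u})$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It differs from $d\overline P/dP_0$ by $o(1)$ in $L^1(P_0)$. This proves the first assertion.

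For the second, put $W=\operatorname{av}_u(\Lambda_u1_{G_u}uu^{\mathsf T})$. With $\|\cdot\|_F$ the Frobenius norm,

$$\mathbb E(u^{\mathsf T}\widetilde\beta)^2\le o(1)+\mathbb E_0\widetilde\beta^{\mathsf T}W\widetilde\beta\le o(1)+(\mathbb E_0\|W\|_F^2)^{1/2}.$$

Finally, $\mathbb E_0\|W\|_F^2=\mathbb E[(u^{\mathsf T}u')^2\Psi]=o(1)$ by (15). ∎

We now prove the theorem. The first claim is trivial if $q=0$. Otherwise take $p=q-\rho(q,(1-\eta)t_s)$. By (9),

$$q-p\ge(1-\eta)^C\rho(q,t_s).$$

By Lemma 4 and (14), every estimate satisfies $q-h(\widetilde\beta)\ge(1-o_p(1))(q-p)$ under the mixture. Taking $\eta$ small proves the first claim.

For the second, choose $q$ with $\rho(q,t_s)\ge(1-\eta)\rho^*(t_s)$ and take $p$ as before. The events $\{|\widetilde h-p|<(q-p)/2\}$ and $\{|\widetilde h-q|<(q-p)/2\}$ are disjoint. By Lemma 4, their probabilities under $P_0$ and $\overline P$, respectively, sum to at most $1+o(1)$. So one of them is at most $1/2+o(1)$, and the claim follows for small $\eta$. ∎

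### 5.5 Proof of Corollary 1

Sufficiency follows from Theorem 1. For necessity, suppose $s\log(ed/s)\ge c_0n$ along a subsequence. Then $d\ge c_0n$.

Apply Lemma 4 and (14) with $p=0$ and $\eta=1/2$. They give $L_0\ge1$ such that, whenever the lemma applies with $L\ge L_0$, the total variation distance is at most $1/2$ and $\mathbb Eh(\widetilde\beta)\le q/2$.

Put $s'=\min\{s,\lfloor de^{-L_0}\rfloor\}$. Then $\log(d/s')\ge L_0$, and $t_{s'}\ge c_1n$ for some $c_1>0$ and all large $n$ in the subsequence. By Lemma 1(e), some fixed $q>0$ satisfies $D(q,0)\le t_{s'}/2$. Since $\mathcal W(s')\subseteq\mathcal W(s)$, the two bounds above exclude both forms of uniform consistency. ∎

### 5.6 Proof of Proposition 1

Let $\lambda_*=C_2\alpha_n^{1/3}/s$, where $C_2\ge2$ is a large constant.

*Case (i): $\lambda\ge\lambda_*$.* Take $\Sigma_T=I$ and $\Sigma_A=uu^{\mathsf T}/2$, where $u$ has $s$ entries equal to $s^{-1/2}$ and the rest zero. Since $(u^{\mathsf T}\beta)^2\le\min\{\|\beta\|^2,\|\beta\|_{\ell_1}^2/s\}$, for large $n$

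$$h_{0,\lambda_*}(\beta)\le\frac1{2(1+\lambda_*s)}\le\frac12-\frac{C_2}4\alpha_n^{1/3}.$$

With probability at least $1/2$, the error in (8) at $\lambda_*$ is at most $C\alpha_n^{1/3}$, where $C$ does not depend on $C_2$. Also $\widehat h_\lambda\le\max\{0,\widehat h_{\lambda_*}\}$. As $h_{\max}=1/2$, the claim follows for large $C_2$.

*Case (ii): $\lambda<\lambda_*$.* Put $k=\lceil1/\lambda_*\rceil$. Since $\alpha_n\ge s/n\ge s/d$, for large $n$ we have $k\le s\alpha_n^{-1/3}\le s(d/s)^{1/3}$. Hence $\log(d/k)\ge\frac23\log(d/s)\to\infty$ and $t_k\ge cn\alpha_n^{2/3}$. By Lemma 1(e), Lemma 4 applies with sparsity $k$, $\eta=1/2$, $p=0$ and $q=c\alpha_n^{1/3}$ for a small $c$.

Under each $P_u$, Chebyshev's inequality gives

$$u^{\mathsf T}\widehat\Sigma_Au=q/r+O_p(n^{-1/2}),\qquad u^{\mathsf T}\widehat\Sigma_Tu=1/r+O_p(n^{-1/2}).$$

Moreover, $\lambda\|u\|_{\ell_1}^2=\lambda k\le2$ and $q\ge cn^{-1/3}$. So $\widehat h_\lambda\ge h_{n,\lambda}(u)\ge cq$ with probability tending to one under $\overline P$. Because $\widehat h_\lambda$ is a function of $X$, Lemma 4 gives the same conclusion under $P_0$. That model belongs to $\mathcal W(s)$ and has $h_{\max}=0$. ∎

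## References

Arias-Castro E, Verzelen N (2014) Community detection in dense random networks. Ann Stat 42:940–969

Banks J, Moore C, Vershynin R, Verzelen N, Xu J (2018) Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Trans Inf Theory 64(7)

Bellec PC (2019) Localized Gaussian width of M-convex hulls with applications to Lasso and convex aggregation. Bernoulli 25:3016–3040

Berthet Q, Rigollet P (2013) Optimal detection of sparse principal components in high dimension. Ann Stat 41:1780–1815

Butucea C, Ingster YI (2013) Detection of a sparse submatrix of a high-dimensional noisy matrix. Bernoulli 19:2652–2688

Fang Y, Feng Y, Yuan M (2014) Regularized principal components of heritability. Comput Stat 29:455–465

Gao C, Ma Z, Zhou HH (2017) Sparse CCA: adaptive estimation and computational barriers. Ann Stat 45:2074–2101

Liaw C, Mehrabian A, Plan Y, Vershynin R (2017) A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric aspects of functional analysis. Lecture Notes in Mathematics, vol 2169. Springer, pp 277–299

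Niles-Weed J, Zadik I (2020) The all-or-nothing phenomenon in sparse tensor PCA. Adv Neural Inf Process Syst 33. arXiv:2007.11138

Ott J, Rabinowitz D (1999) A principal-components approach based on heritability for combining phenotype information. Hum Hered 49:106–111

Perry A, Wein AS, Bandeira AS, Moitra A (2018) Optimality and sub-optimality of PCA I: spiked random matrix models. Ann Stat 46:2416–2451

Spjøtvoll E (1967) Optimum invariant tests in unbalanced variance components models. Ann Math Stat 38:422–428

Tan KM, Wang Z, Liu H, Zhang T (2018) Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. J R Stat Soc Ser B 80:1057–1086

Vapnik VN (1998) Statistical learning theory. Wiley, New York

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Vu VQ, Lei J (2013) Minimax sparse principal subspace estimation in high dimensions. Ann Stat 41:2905–2947
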